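# Concavity and the Consistency of Beliefs in Repeated Games

Claude

*Autonomous unpublished manuscript*

**Abstract**

Nachbar (2003) showed that, in many repeated games with finitely many actions, beliefs cannot be at once learnable, consistent, and diverse. This paper finds the boundary of that impossibility for two-player discounted games with compact metric action sets and continuous payoffs. Learnability is unchanged, consistency is required in pure strategies, and diversity concerns periodic responses that need only approximate knowledge of a player's action. Suppose no player has two actions that always give him the same payoff. Then, at any discount factors, the three conditions are compatible if and only if payoffs are *concavelike*: every lottery over a player's actions is weakly dominated by a single action. One jointly constructed pair of beliefs, independent of payoffs and discount factors, serves for all such concavelike games.

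KEYWORDS: Bayesian learning, repeated games, concave games, grain of truth.

## 1 Introduction.

### 1.1 A statement of the results.

Two players repeat a stage game, discount their payoffs, and observe each other's actions. Each has a belief about the other's strategy. Nachbar (2003) asks whether the strategies that the players entertain can form a set with three properties. The set should be *learnable*, so that play generated by its members comes to be forecast correctly. It should be *consistent*, containing approximate best responses to the beliefs. And it should satisfy a diversity condition, *CS*, under which a player who entertains a strategy also entertains simple variations on it. For many finite stage games the answer is no. Among the variations on a player's own strategy is an *evil twin*, an opposing strategy that, once learned, shows him that he is not optimizing.

That result says nothing about games in which players choose quantities, prices, or effort. Its diversity condition also ignores payoffs, and Nachbar closes by asking whether taking payoffs into account might change the conclusion.

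An example shows what is at stake. Each player picks a number in $[0,1]$, and player 1 loses $(a_1-a_2)^2$. A twin that plays 1 when $a_1<1/2$ and 0 otherwise defeats every pure strategy. But this twin must know $a_1$ with unlimited precision. Suppose it is told only that it may play 1 if $a_1<0.7$ and may play 0 if $a_1>0.3$. It can then obey by randomizing with probabilities that vary continuously in $a_1$. At some $a_1$ its mean action equals $a_1$, and that action is a best reply to its own twin.

Now let the loss be $|a_1-a_2|^{1/2}$. Best replies to pure actions are unchanged. Yet a coin toss between 0 and 1 beats $a_1$ against every action that the twin is permitted to take. The twin is evil however it randomizes.

The main result, Theorem 1, shows that this distinction is the general one. Call a payoff function *concavelike* if every lottery over the player's actions is weakly dominated by a single action. I keep Nachbar's learnability condition, require consistency in pure strategies, and replace CS by *robust CS*, which asks for twins that obey periodic sequences of instructions of the overlapping kind just described. For continuous games on compact metric action sets, with no duplicate actions, the conclusion is as follows.

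*At any discount factors, learnability, pure consistency, and robust CS are compatible if and only if both payoff functions are concavelike.*

A payoff function in a finite game is concavelike exactly when the player has a weakly dominant action, which is Nachbar's one recognized exception. With a continuum of actions the exception includes the concave games that are standard in oligopoly and public goods theory.

The positive half holds in a strong form. The beliefs can be fixed before payoffs and discount factors are specified. They can also be made to learn every strategy that some given beliefs learn regardless of the learner's own play, and hence any given countable set of strategies.

There are two further results. Theorem 2 obtains exact best responses when the beliefs may depend on the game. Theorem 3 returns to finite games. On a fine grid in a concavelike game, $\varepsilon$ consistency is possible for small $\varepsilon$ provided that twins need not distinguish an action from its near neighbors.

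Sections 2 and 3 set out the model and Section 4 the three conditions. Section 5 states and proves the theorems. Section 6 concludes.

### 1.2 An application to learning in repeated games.

Kalai and Lehrer (1993) derive convergence to equilibrium from the assumption that actual play is absolutely continuous with respect to each player's belief. Nachbar's theorem suggests that this assumption cannot be reconciled with prudent beliefs, because prudence pushes best responses outside the set that the opponent can learn.

In concavelike games without duplicate actions, the two can be reconciled if prudence means robust CS. Under the beliefs of Theorem 1, each player can choose a pure $\varepsilon$ best response, using only his own payoffs and discount factor, so that both players give the realized infinite path positive probability. Every limit point of play is then an $\varepsilon$ equilibrium of the stage game. The beliefs contain no information about which game is being played.

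Three qualifications apply. The two beliefs are constructed together. As in Nachbar's definition of consistency, the claim concerns some approximate best response, not every one. And, again as in his definitions, forecasts need be accurate only along the path of play. The proofs for patient players use this freedom.

### 1.3 Other relevant literature.

The negative half of Theorem 1 builds on Nachbar (1997, 2003). Lemma 3 of the later paper has one twin that tempts the player and another that holds down his payoff. The first needs impatience. The second needs his condition MM, that the pure maxmin payoff be below the minmax payoff. My twin alternates between the two, and it tempts with one fixed lottery, which is what makes approximate knowledge sufficient.

Earlier possibility results give up pure strategies or weaken learnability. Noguchi (2015) constructs priors that lead to approximate equilibrium in finite games when payoff perturbations make behavior smoothly random. Leike, Taylor, and Fallenstein (2016) and Wyeth, Hutter, Leike, and Taylor (2025) use reflective oracles to build rich classes of randomizing strategies that contain optimal responses. Norman (2022) asks only that optimal play be learnable. Theorem 1 retains learnability and pure best responses, and it gives a necessary and sufficient condition.

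Choosing forecasts as fixed points, to protect them against continuous reactions, is an established idea. It appears in Levin (1976), in Vovk, Takemura, and Shafer (2005), and in the reflective oracle papers. Kakade and Foster (2008) and Foster and Hart (2018) use it to bring myopic players close to equilibrium in most periods, and the latter also treat convex action sets. I use it with a damped form of Bayes's rule, called Soft-Bayes by Orseau, Lattimore, and Legg (2017). The additional work is to obtain pure best responses for patient players, whose actions affect what they expect the opponent to do later. Concavelike functions were introduced by Fan (1953).

## 2 Repeated Games.

### 2.1 The stage game.

The players are 1 and 2, and $j$ denotes the opponent of $i$. The action set $A_i$ is a nonempty compact metric space, with metric $d$ and a countable dense subset $D_i$. The payoff $u_i(a_i,a_j)$ is continuous, with the player's own action written first. Let $R>0$ bound the difference between any two values of $u_i$, for each $i$.

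Let $P(A_i)$ be the set of Borel probability measures on $A_i$. It is convex and compact in the weak topology. A *lottery* is a measure concentrated on a countable set, and $\Delta(A_i)$ is the set of lotteries. I write $[a]$ for the lottery concentrated on $a$, and
$$\|\alpha-\alpha'\|=\tfrac12\sum_a|\alpha(a)-\alpha'(a)|$$
for the total variation distance between lotteries. Continuity of a map into $\Delta(A_i)$ always refers to the weak topology.

Payoffs extend to measures by taking expectations. Define
$$W_i(\alpha_j)=\max_{a_i}u_i(a_i,\alpha_j),\qquad m_i=\min_{\alpha_j\in P(A_j)}W_i(\alpha_j).$$
The function $W_i$ is continuous and convex, $m_i$ is the minmax payoff, and $u_i\le m_i+R$.

### 2.2 Histories and strategies.

A *history* $h$ is a finite sequence of action profiles, of length $|h|$. Appending the profile $a$ gives $h\cdot a$. A *path* $z$ is an infinite sequence of profiles, and $z^n$ is its initial segment of length $n$.

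A *strategy* $\sigma_i$ assigns a lottery in $\Delta(A_i)$ to every history. A *pure* strategy $s_i$ assigns an action. Under a profile $\sigma$, only countably many histories have positive probability, and these are called *reachable*. So $\sigma$ defines a distribution $\mu_\sigma$ over paths without any measurability requirement.

### 2.3 Payoffs.

Player $i$ has a discount factor $\delta_i\in[0,1)$. Let $V_i(\sigma_i,\sigma_j\mid h)$ be his expected discounted sum of payoffs in the continuation game after $h$. The first period of that game has weight 1.

## 3 Beliefs, Optimization, and Learning.

### 3.1 Beliefs.

I work with beliefs in reduced form. Player $i$'s *belief* is a strategy $\beta_j$ for his opponent, and $\beta_j(h)$ is his forecast after $h$. Any prior over countably many strategies has such a form, by Bayes's rule. In finite games every prior does. Write $\beta=(\beta_1,\beta_2)$.

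### 3.2 Optimization.

Let $V_i^*(h)=\sup_{\sigma_i}V_i(\sigma_i,\beta_j\mid h)$. The *loss* of $\sigma_i$ at $h$ is $V_i^*(h)-V_i(\sigma_i,\beta_j\mid h)$.

**Definition 1.** *A strategy $\sigma_i$ is a* uniform $\varepsilon$ best response *to $\beta_j$ if its loss is at most $\varepsilon$ at every history reachable under $(\sigma_i,\beta_j)$.*

I use two standard facts. The first is the Bellman equation,
$$V_i^*(h)=\sup_{a_i}\Big\{u_i(a_i,\beta_j(h))+\delta_i\sum_{a_j}\beta_j(h)(a_j)\,V_i^*(h\cdot(a_i,a_j))\Big\}.\tag{1}$$
Always choosing an action within $(1-\delta_i)\varepsilon$ of this supremum gives a pure strategy with loss at most $\varepsilon$ at every history.

Second, suppose that two beliefs are within $\theta$ of each other in total variation at $h$ and at all its extensions. Then, for every $\sigma_i$,
$$|V_i(\sigma_i,\beta_j\mid h)-V_i(\sigma_i,\beta_j'\mid h)|\le\frac{\theta R}{(1-\delta_i)^2}.\tag{2}$$
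This holds because the two processes can be coupled so that they differ within the first $n$ periods with probability at most $n\theta$.

### 3.3 Learning to predict the path of play.

A bounded nonnegative sequence *vanishes on average* if its Cesàro means tend to zero. Equivalently, for each $\eta>0$, it is below $\eta$ on a set of density 1.

**Definition 2.** *Player $i$* weakly learns to predict *the play of $\sigma$ if*

1. *every history reachable under $\sigma$ is reachable under $(\sigma_i,\beta_j)$, and*
2. *$\|\sigma_j(z^n)-\beta_j(z^n)\|$ vanishes on average for $\mu_\sigma$ almost every $z$.*

In finite games, Definitions 1 and 2 agree with those of Nachbar (2003).

## 4 Learnability, Pure Consistency, and Robust CS.

Throughout, $\hat\Sigma=\hat\Sigma_1\times\hat\Sigma_2$ is a product of sets of strategies.

### 4.1 Learnability.

**Definition 3.** *Given $\beta$, the set $\hat\Sigma$ is* learnable *if both players weakly learn to predict the play of every $\sigma\in\hat\Sigma$.*

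Let $\mathcal L_j(\beta)$ be the set of all $\sigma_j$ such that player $i$ weakly learns to predict the play of $(\sigma_i,\sigma_j)$ for every $\sigma_i$. The product $\mathcal L(\beta)=\mathcal L_1(\beta)\times\mathcal L_2(\beta)$ is learnable. Any countable $\hat\Sigma$ lies in $\mathcal L(\beta)$ for priors that give each of its strategies positive probability (Kalai and Lehrer, 1993).

### 4.2 Pure consistency.

**Definition 4.** *Given $\beta$, the set $\hat\Sigma$ is* purely consistent *if, for each $i$ and each $\varepsilon>0$, the set $\hat\Sigma_i$ contains a pure uniform $\varepsilon$ best response to $\beta_j$.*

Nachbar's consistency allows the best response to randomize. Condition (1) of his CS then supplies a pure version of it, which by his Lemma 5 is also nearly optimal. In finite games, therefore, his consistency and CS imply pure consistency. I impose that implication directly. The sets constructed below contain pure best responses, but I do not claim that they satisfy his condition (1).

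### 4.3 Robust CS.

An *instruction* for player $j$ is an open set $\Gamma\subset A_i\times A_j$ all of whose sections $\Gamma(a_i)=\{a_j:(a_i,a_j)\in\Gamma\}$ are nonempty. It lists the permitted responses to each $a_i$. By compactness, there is a positive precision such that knowing $a_i$ to that precision is enough to obey it.

**Definition 5.** *The set $\hat\Sigma$ satisfies* robust CS *if the following holds for each $i$. For every pure $s_i\in\hat\Sigma_i$ and every periodic sequence $\Gamma_0,\Gamma_1,\dots$ of instructions for $j$, there is a $\sigma_j\in\hat\Sigma_j$ such that, for $\mu_{(s_i,\sigma_j)}$ almost every $z$,*
$$\sigma_j(z^n)\big(\Gamma_n(s_i(z^n))\big)=1$$
*for all $n$ in a set of density 1.*

In a finite game the graph of any function $\gamma:A_i\to A_j$ is an instruction, and every instruction contains such a graph. Robust CS is then condition (2) of Nachbar's CS with two changes. The twin need not be pure, and the function $\gamma$ may cycle with the date. The strategies of finite automata satisfy it, as do those of Turing machines.

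*Remark 1.* Condition (2) cannot be carried over literally to uncountable action sets. Constant functions $\gamma$ would require uncountably many actions to be reachable under a single profile $(s_i,\beta_j)$. Some tolerance in the twin's action is thus unavoidable. The substantive feature of Definition 5 is that there is also tolerance in what the twin knows. □

## 5 Possibility and Impossibility.

### 5.1 The main results.

**Definition 6.** *The payoff $u_i$ is* concavelike *if for every $\alpha\in\Delta(A_i)$ there is an $a_i\in A_i$ such that $u_i(a_i,a_j)\ge u_i(\alpha,a_j)$ for all $a_j$. The stage game is concavelike if both payoffs are.*

Define
$$\kappa_i=\sup_{\alpha\in\Delta(A_i)}\ \min_{a_i}\ \max_{a_j}\ [u_i(\alpha,a_j)-u_i(a_i,a_j)].$$
Then $u_i$ fails to be concavelike exactly when $\kappa_i>0$.

**Definition 7.** *Distinct actions $a_i,a_i'$ are* duplicates *if $u_i(a_i,\cdot)=u_i(a_i',\cdot)$. The stage game satisfies* ND *if neither player has duplicates.*

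Under ND, the topology of $A_i$ coincides with the one given by the distance $\max_{a_j}|u_i(a_i,a_j)-u_i(a_i',a_j)|$. Robust CS can then be read as a payoff-based notion of prudence. The twin need not detect differences in my action that matter arbitrarily little to me.

Say that a pure profile $(s_1,s_2)$ has a *grain of truth* if its path has positive probability under both $(s_1,\beta_2)$ and $(\beta_1,s_2)$.

**Theorem 1.**

1. *Suppose $\kappa_i>0$. For any discount factors and any beliefs, if $\hat\Sigma$ is learnable and satisfies robust CS, then $\hat\Sigma_i$ contains no pure uniform $\varepsilon$ best response for any $\varepsilon<\kappa_i$.*

2. *For any beliefs $\beta^0$ there are beliefs $\beta$, depending only on $\beta^0$ and the action sets, such that $\mathcal L(\beta)$ contains $\mathcal L(\beta^0)$ and satisfies robust CS. In every concavelike stage game satisfying ND, and at any discount factors, $\mathcal L(\beta)$ is purely consistent.*

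   *In such a game, for each $\varepsilon>0$, pure uniform $\varepsilon$ best responses $s_i\in\mathcal L_i(\beta)$ can be chosen as a function of $(u_i,\delta_i,\varepsilon)$ so that $(s_1,s_2)$ has a grain of truth and every limit point of its action profiles is an $\varepsilon$ Nash equilibrium of the stage game.*

**Theorem 2.** *Fix a concavelike stage game satisfying ND, discount factors, and beliefs $\beta^0$. There are beliefs $\beta$ such that $\mathcal L(\beta)$ contains $\mathcal L(\beta^0)$, satisfies robust CS, and contains a profile of pure uniform $0$ best responses. This profile has a grain of truth, and every limit point of its action profiles is a Nash equilibrium of the stage game.*

For the third result, take finite sets $F_i\subset A_i$ such that every point of $A_i$ is within $\rho>0$ of $F_i$. Let $\omega$ bound the change in either payoff when each action moves by at most $\rho$. Call $\Gamma\subset F_i\times F_j$ *coarse* if for each $c\in F_i$ there is a $y_c\in F_j$ with $(a,y_c)\in\Gamma$ for all $a\in F_i$ such that $d(a,c)<3\rho$. On an evenly spaced grid in an interval, with $\rho$ half the spacing, this says that each action shares a permitted response with its immediate neighbors.

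**Theorem 3.** *Restrict a concavelike stage game satisfying ND to $F_1\times F_2$. Fix discount factors, beliefs $\beta^0$ in the restricted game, and $\varepsilon>2\omega/(1-\max_i\delta_i)$. There are beliefs $\beta$ in the restricted game such that $\mathcal L(\beta)$ contains $\mathcal L(\beta^0)$, contains a pure uniform $\varepsilon$ best response for each player, and satisfies Definition 5 for all periodic sequences of coarse instructions.*

*Example 1.* Let $A_i$ be a compact convex subset of a Euclidean space and let $u_i$ be concave in $a_i$. Any lottery is weakly dominated by its mean, so $u_i$ is concavelike. The Cournot game with $A_i=[0,1]$ and $u_i=a_i(1-a_i-a_j)$ is an instance, and it satisfies ND. □

*Example 2.* Let both players have payoff $-|a_1-a_2|^{1/2}$ on $[0,1]$. To dominate a coin toss between 0 and 1, an action would need both $a_i\le1/4$ and $a_i\ge3/4$. Part 1 of Theorem 1 applies, although payoffs are strictly quasiconcave in the player's own action and there are pure equilibria. □

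### 5.2 The proof of Theorem 1, part 1.

Take $i=1$ and drop the subscript from $u,W,m,\kappa,\delta$, and $V$. Let $s\in\hat\Sigma_1$ be pure. Fix $\eta\in(0,\kappa)$, $\theta>0$, and an integer $L\ge1$. By the definition of $\kappa$, there is a lottery $\alpha$ such that
$$\Gamma^T=\{(a,y):u(\alpha,y)-u(a,y)>\kappa-\eta\}$$
has nonempty sections. So does
$$\Gamma^P=\{(a,y):u(a,y)<m+\eta\},$$
because $\min_yu(a,y)\le m$ for every $a$. Both sets are open. Put $\Gamma_n=\Gamma^T$ if $L$ divides $n$, and $\Gamma_n=\Gamma^P$ otherwise. Let $\sigma_2\in\hat\Sigma_2$ be the twin supplied by robust CS, and define
$$e_n=\|\sigma_2(z^n)-\beta_2(z^n)\|+\mathbf 1\{\sigma_2(z^n)(\Gamma_n(s(z^n)))<1\}.$$

Under $(s,\sigma_2)$, the sequence $e_n$ almost surely vanishes on average. By bounded convergence, so does $\mathbb E e_n$. Hence there is a history $h$, reachable under $(s,\sigma_2)$ and of length divisible by $L$, with
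$$\mathbb E\big[e_{|h|}+\dots+e_{|h|+L-1}\mid h\big]<\theta.$$
By learnability, $h$ is also reachable under $(s,\beta_2)$.

Couple the true and the believed continuations after $h$, one period at a time. The displayed expectation bounds the probability that, within $L$ periods, they separate or the true twin disobeys. So player 1 believes with probability at least $1-\theta$ that the next $L$ instructions will all be obeyed.

He therefore expects at most $m+\eta+\theta R$ in each of periods $2,\dots,L$ of the continuation game. This gives
$$V(s,\beta_2\mid h)\le u(s(h),\beta_2(h))+\frac{\delta m+\eta+\theta R+\delta^LR}{1-\delta}.$$
If instead he plays $\alpha$ and then stage best replies to his forecasts, he expects at least $m$ in every later period. Hence
$$V^*(h)\ge u(\alpha,\beta_2(h))+\frac{\delta m}{1-\delta}\ge u(s(h),\beta_2(h))+\kappa-\eta-2\theta R+\frac{\delta m}{1-\delta}.$$
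The loss of $s$ at $h$ is thus at least
$$\kappa-\eta-2\theta R-\frac{\eta+\theta R+\delta^LR}{1-\delta}.$$
This exceeds any given $\varepsilon<\kappa$ when $\eta$ and $\theta$ are small and $L$ is large. ■

### 5.3 Forecasts that allow for reactions to themselves.

The positive results rest on four lemmas. The first is the only place where concavity and ND are used.

A *plan* for player $i$ is a continuous map $f:P(A_j)\to A_i$. It is an *$\eta$ plan* if $u_i(f(\alpha),\alpha)\ge W_i(\alpha)-\eta$ for every $\alpha\in P(A_j)$.

**Lemma 1.** *If $u_i$ is concavelike and player $i$ has no duplicates, then he has an $\eta$ plan for every $\eta>0$.*

**Proof.** Let $\lambda$ be a lottery that is positive on every point of $D_j$, and put
$$Q(a)=-\sum_y\lambda(y)e^{-u_i(a,y)}.$$
For $\theta>0$ and $\alpha\in P(A_j)$, consider maximizing the continuous function $u_i(a,\alpha)+\theta Q(a)$ over $A_i$.

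Suppose that $a\ne a'$ are both maximizers, and let $a''$ dominate the even lottery between them. Then $u_i(a'',\alpha)$ is at least the average of $u_i(a,\alpha)$ and $u_i(a',\alpha)$. Since $a$ and $a'$ are not duplicates, their payoffs differ against some point of $D_j$. The function $-e^{-t}$ is increasing and strictly concave, so $Q(a'')>\frac12Q(a)+\frac12Q(a')$. This contradicts maximality.

The maximizer is therefore unique, and it is continuous in $\alpha$ by the maximum theorem. It falls short of $W_i(\alpha)$ by at most $\theta(\max Q-\min Q)$. ■

*Remark 2.* In the concave games of Example 1 one can take $Q(a)=-|a|^2$. For those games the theorems hold without ND. □

*Remark 3.* If $A_i$ is finite, every plan is constant, because $P(A_j)$ is connected. Applying Lemma 1 after deleting duplicates shows that $u_i$ is concavelike only if player $i$ has a weakly dominant action. The converse is clear. So, once the relabelings in CS may cycle, Nachbar's impossibility holds at all discount factors whenever some player lacks a weakly dominant action, and MM is not needed. □

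The next lemma concerns aggregation. Given strategies $\tau^1,\tau^2,\dots$ for player $i$, define weights $w^k$ and an *aggregate* strategy $x_i$ recursively. At the empty history $w^k=2^{-k}$. At every history,
$$x_i(h)=\sum_kw^k(h)\tau^k(h),\qquad w^k(h\cdot a)=w^k(h)\,\frac{x_i(h)(a_i)+\tau^k(h)(a_i)}{2x_i(h)(a_i)}.\tag{3}$$
If $x_i(h)(a_i)=0$, leave the weights unchanged. The weights remain positive and sum to 1.

**Lemma 2.**

1. *Every action with positive probability under some $\tau^k(h)$ has positive probability under $x_i(h)$.*
2. *For every profile $\sigma$ and $\mu_\sigma$ almost every $z$, if $\|\sigma_i(z^n)-\tau^k(z^n)\|$ vanishes on average for some $k$, then so does $\|\sigma_i(z^n)-x_i(z^n)\|$.*
3. *Consider a path on which, from some date onward, some $\tau^k$ gives probability 1 to the action that $i$ takes. Let $p_n$ be the probability that $x_i$ gives to his action in period $n$. Then $\sum_n(1-p_n)<\infty$.*

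Countably many continuous maps suffice to carry out all instructions.

**Lemma 3.** *There is a countable set $\mathcal G_i$ of continuous maps $G:P(A_j)\to\Delta(A_i)$ with the following property. For every instruction $\Gamma$ for player $i$, some $G\in\mathcal G_i$ satisfies $G(\alpha)(\Gamma(a))=1$ whenever $\alpha(\{a\})\ge2/3$.*

Lemmas 2 and 3 are proved in the appendix.

I now choose the strategies to be aggregated. The set of plans is separable in the uniform metric. Fix a sequence $f_i^1,f_i^2,\dots$ of plans for each player such that every tail of the sequence is dense. A *hypothesis* about player $i$ is any of the following functions of a history $h$ and a pair $\alpha=(\alpha_1,\alpha_2)\in P(A_1)\times P(A_2)$:

- **H1.** $\beta_i^0(h)$;
- **H2.** $[a]$, for $a\in D_i$;
- **H3.** $G_{|h|\bmod L}(\alpha_j)$, for $L\ge1$ and $G_0,\dots,G_{L-1}\in\mathcal G_i$;
- **H4.** $[f_i^l(\alpha_j)]$, for $l\ge1$.

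There are countably many hypotheses, and each is continuous in $\alpha$. List them as $\Phi_i^1,\Phi_i^2,\dots$.

Proceed by induction on $|h|$. The weights $w_i^k(h)$ are determined by the choices made at shorter histories. By the Schauder–Tychonoff theorem, a continuous map of $P(A_1)\times P(A_2)$ into itself has a fixed point. So there is an $\alpha$ with
$$\alpha_i=\sum_kw_i^k(h)\,\Phi_i^k(h,\alpha),\qquad i=1,2.\tag{4}$$
Choose one, and set $\tau_i^k(h)=\Phi_i^k(h,\alpha)$. The aggregate $x(h)=(x_1(h),x_2(h))$ then equals $\alpha$. Nothing in this construction depends on payoffs.

Say that beliefs $\beta$ *shadow* $x$ if two conditions hold for each $i$. First, every action with positive probability under $x_i(h)$ has positive probability under $\beta_i(h)$. Second, $\|\beta_i(z^n)-x_i(z^n)\|$ vanishes on average along every path.

**Lemma 4.** *If $\beta$ shadows $x$, then $\mathcal L_i(\beta)$ contains $\mathcal L_i(\beta^0)$ and every $\tau_i^k$, and $\mathcal L(\beta)$ satisfies robust CS.*

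**Proof.** Parts 1 and 2 of Lemma 2, together with shadowing, give the two conditions of Definition 2 for every $\tau_i^k$. Applied to hypothesis H1, they give the same conditions for every member of $\mathcal L_i(\beta^0)$.

Take a pure $s_j\in\mathcal L_j(\beta)$ and a periodic sequence of instructions for $i$. Choose the corresponding maps from Lemma 3, and let $\tau_i^k$ be the strategy that they generate under H3. Since $s_j\in\mathcal L_j(\beta)$ and $\beta$ shadows $x$, the distance $\|[s_j(z^n)]-x_j(z^n)\|$ almost surely vanishes on average under $(\tau_i^k,s_j)$. Thus $x_j(z^n)$ gives $s_j(z^n)$ probability at least $2/3$ on a set of density 1. At those dates $\tau_i^k$ obeys its instruction. ■

### 5.4 The proofs of Theorems 2 and 3.

**Proof of Theorem 2.** Reserve the index $k=1$ for one further strategy, and list hypotheses H1–H4 from $k=2$ onward.

At a history $h$, solve (4) with $\Phi_i^1(h,\alpha)=[f_i(\alpha_j)]$, where $f_i$ is an $\eta$ plan. Let $\eta\to0$, and pass to a subsequence along which both the solutions and the actions $f_i(\alpha_j)$ converge. The limits $\alpha$ and $a^*$ satisfy
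$$\alpha_i=w_i^1(h)[a_i^*]+\sum_{k\ge2}w_i^k(h)\Phi_i^k(h,\alpha),\qquad u_i(a_i^*,\alpha_j)=W_i(\alpha_j).\tag{5}$$
Set $s_i^*(h)=a_i^*$, $\tau_i^1(h)=[a_i^*]$, and $\tau_i^k(h)=\Phi_i^k(h,\alpha)$ for $k\ge2$. Again $x(h)=\alpha$, so Lemma 4 applies. It remains to find beliefs that shadow $x$ and make $s_i^*$ optimal.

Fix $i$ and drop its subscript from $W,m,\delta$, and $V$. If $\delta=0$ or $W$ is constant, then $s_i^*$ is optimal against $\beta_j=x_j$, and I take that belief.

Otherwise there is a $y\in D_j$ with $W([y])>m$. Let $U(h)=V(s_i^*,x_j\mid h)$, which is the expected discounted sum of the values $W(x_j)$. I claim that
$$U(h)>\frac m{1-\delta}\quad\text{for every }h.\tag{6}$$
Every term $W(x_j)$ is at least $m$. Continue $h$ by letting $i$ follow $s_i^*$ while $j$ plays $y$ forever. By H2 and part 1 of Lemma 2, each finite part of this continuation has positive probability under $(s_i^*,x_j)$. By part 3, $x_j$ converges to $[y]$ along it, so eventually $W(x_j)>m$. This proves (6).

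Put $\beta_j=x_j$ at histories in which $i$ has always followed $s_i^*$. Suppose that he first departs from it just after $h$, while $j$ plays $a_j$. Let
$$g=U\big(h\cdot(s_i^*(h),a_j)\big)-\frac m{1-\delta}>0.$$
Choose $\theta\in(0,1)$ and $L$ such that $\theta+\theta R+\delta^LR\le(1-\delta)g$. Choose a lottery $\nu$ with $W(\nu)\le m+\theta$. Let $\beta_j=(1-\theta)\nu+\theta x_j$ for the next $L$ periods, and $\beta_j=x_j$ thereafter. The continuation value after the departure is then at most
$$\frac m{1-\delta}+g=U\big(h\cdot(s_i^*(h),a_j)\big).$$
These beliefs shadow $x$.

Let $\ell$ be the supremum of the loss of $s_i^*$ over histories in which it has been followed. At such a history $h$, a departure improves neither the current payoff nor the continuation value, so its term in (1) is at most $U(h)$. The term for $s_i^*(h)$ is at most $U(h)+\delta\ell$. Hence $\ell\le\delta\ell$, and $\ell=0$.

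Along the path of $(s_1^*,s_2^*)$ we have $\beta=x$. By parts 1 and 3 of Lemma 2, the probabilities given to the opponent's successive actions have a positive product. This is the grain of truth. In particular, those probabilities tend to 1. Each action is a best reply to the current forecast, so every limit point of play is a Nash equilibrium. ■

**Proof of Theorem 3.** Let $\pi_i:A_i\to F_i$ select a nearest point. Use hypothesis H1 and hypotheses of the form H3, built from the maps in the addendum to the proof of Lemma 3. All of these take values in $\Delta(F_i)$.

At each history of the restricted game, solve (5) in the unrestricted action spaces. Set $s_i^*(h)=\pi_i(a_i^*)$ and $\tau_i^1(h)=[s_i^*(h)]$, and keep $\tau_i^k(h)=\Phi_i^k(h,\alpha)$ for $k\ge2$. The aggregate $x_i(h)$ defined by (3) is the image of $\alpha_i$ under $\pi_i$. By the addendum, the twin for a coarse instruction $\Gamma$ plays in $\Gamma(a)$ whenever $x_j(h)(a)\ge2/3$. So the proof of Lemma 4 applies to coarse instructions.

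For every $a\in F_i$,
$$u_i(a,x_j(h))\le u_i(a,\alpha_j)+\omega\le u_i(a_i^*,\alpha_j)+\omega\le u_i(s_i^*(h),x_j(h))+2\omega.$$
Let $m$ now denote player $i$'s minmax payoff in the restricted game. The last display gives $U\ge(m-2\omega)/(1-\delta)$.

Fix $g>0$. As in the preceding proof, modify the forecasts for finitely many periods after the first departure so that the continuation value is at most $m/(1-\delta)+g$. A departure then gains at most
$$2\omega+\delta\Big(\frac{2\omega}{1-\delta}+g\Big)\le\frac{2\omega}{1-\delta}+g.$$
By (1), $\ell\le\max\{2\omega/(1-\delta)+g,\ \delta\ell\}$. Hence $\ell\le\varepsilon$ for small $g$. ■

### 5.5 The proof of Theorem 1, part 2.

The beliefs of Theorem 2 deter departures with a minmax threat, which depends on payoffs. I replace the threat by a temporary conviction that a departure has gone unnoticed. Let $x$ be the payoff-independent aggregate of Section 5.3.

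*Step 1. Preliminary beliefs.* For each player $i$, classify periods as a function of the preceding history. Period 1 is *watched*, with *current plan* $f_i^1$. Suppose that period $r$ follows the history $h$ and is watched with current plan $f_i^l$.

- If $i$ plays $f_i^l(x_j(h))$, then period $r+1$ is watched with the same plan.
- Otherwise $i$ *departs* in period $r$. Periods $r+1,\dots,r+\lfloor\sqrt r\rfloor$ are *blind*. The next watched period is $2r+1$, with current plan $f_i^{l+1}$.

Let $h$ precede a blind period caused by a departure in period $r$. Form a history $\tilde h$ by keeping the first $r-1$ periods of $h$ and all of $j$'s actions. Replace $i$'s actions from period $r$ onward, in order, by those that $f_i^l\circ x_j$ prescribes at the rewritten histories. Set $b_j(h)=x_j(\tilde h)$. At all other histories set $b_j(h)=x_j(h)$.

Successive departure dates more than double. So at most $4\sqrt N$ of the first $N$ periods are blind for player $i$, on any path.

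The construction has the following property.

**(B)** *Suppose period $n$ is watched. In periods $n,\dots,n+\lfloor\sqrt n\rfloor$, the forecasts $b_j$ are those that would arise, given $j$'s actions, if $i$ followed the current plan from period $n$ onward.*

Indeed, a first departure in a period $r\ge n$ is followed by blind periods through $r+\lfloor\sqrt r\rfloor\ge n+\lfloor\sqrt n\rfloor$.

*Step 2. The beliefs.* Nearly optimal actions must have positive probability under the opponent's belief. Giving them positive probability changes the opponent's own problem. The next lemma, proved in the appendix, resolves this circularity.

**Lemma 5.** *There are beliefs $\beta$, independent of payoffs and discount factors, such that the following hold for each $i$.*

1. *At every history, $\|\beta_i(h)-b_i(h)\|\le2^{-|h|}$, and every action with positive probability under $x_i(h)$ has positive probability under $\beta_i(h)$.*
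2. *For any continuous $u_i$, any $\delta_i$, and any $\varepsilon>0$, there is a pure strategy $s_i^\circ$ that has loss at most $\varepsilon$ against $\beta_j$ at every history and satisfies $\beta_i(h)(s_i^\circ(h))>0$ for every $h$.*

These beliefs shadow $x$. By Lemma 4, $\mathcal L(\beta)$ contains $\mathcal L(\beta^0)$ and satisfies robust CS.

*Step 3. Incentives in watched periods.* Now fix a concavelike game satisfying ND, a player $i$, and $\delta=\delta_i$. Put
$$c_n=\frac{\delta^{\sqrt n}R}{1-\delta}+\frac{2^{2-n}R}{(1-\delta)^2},$$
which tends to zero. Suppose that period $n$ follows $h$ and is watched with current plan $f$. Against $\beta_j$, the following hold.

(a) If $f$ is an $\eta$ plan, then following it forever has loss at most $\eta/(1-\delta)+c_n$ at $h$.

(b) If a pure strategy $s$ has loss at most $\varepsilon$ at $h$, then $u_i(s(h),x_j(h))\ge W_i(x_j(h))-\varepsilon-c_n$.

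To see this, first use the belief $b_j$. By (B), the distribution of the next $\lfloor\sqrt n\rfloor+1$ forecasts does not depend on $i$'s strategy. Over those periods, stage best replies are therefore optimal, and an $\eta$ plan loses at most $\eta$ per period. Later periods change any comparison of strategies by at most the first term of $c_n$. By (2), replacing $b_j$ with $\beta_j$ changes any comparison by at most the second term. This gives (a) and (b).

*Step 4. Pure consistency.* Fix $\varepsilon>0$. Call a history *good* if the next period $n$ is watched, the current plan is a $(1-\delta)\varepsilon/4$ plan, and $c_n\le\varepsilon/4$. Take $s_i^\circ$ from Lemma 5 with loss at most $\varepsilon/2$. Let $s_i$ follow the current plan at good histories and follow $s_i^\circ$ elsewhere.

Since $c_n$ is decreasing, once a history is good, it stays good as long as $i$ follows $s_i$. By (a), the loss of $s_i$ at a good history is at most $\varepsilon/2$. From any other history, $s_i$ agrees with $s_i^\circ$ until a good history is reached, and switching there costs at most $\varepsilon/2$. So $s_i$ has loss at most $\varepsilon$ everywhere.

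On any path along which $i$ follows $s_i$, he departs only finitely often. Otherwise every plan in the sequence would in turn be current in a watched period. By Lemma 1 and uniform continuity of $u_i$, every tail of the sequence contains a $(1-\delta)\varepsilon/4$ plan. A good history would thus be reached, and departures would cease.

From some date onward, therefore, all of $i$'s periods are watched and he follows one plan. By H4 and part 3 of Lemma 2, the probabilities $p_n$ that $x_i$ gives to his actions satisfy
$$\sum_n(1-p_n)<\infty.\tag{7}$$
Moreover, every action prescribed by $s_i$ has positive probability under $\beta_i$. This follows from Lemma 5 for the actions of $s_i^\circ$, and from H4, part 1 of Lemma 2, and shadowing for the actions of plans. Together with (7) and shadowing, this shows that $s_i\in\mathcal L_i(\beta)$. So $\mathcal L(\beta)$ is purely consistent.

*Step 5. Convergence.* Let both players use these strategies. Their path has only finitely many blind periods. By (7) and part 1 of Lemma 5, the probabilities that $\beta_i$ gives to $i$'s successive actions fall short of 1 by summable amounts. They are all positive, so their product is positive. This is the grain of truth.

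All late periods are watched for both players. By (b), each action is then an $\varepsilon+c_n$ best reply to $x_j$. By (7), the probability that $x_j$ gives to the opponent's actual action tends to 1. Every limit point of the action profiles is therefore an $\varepsilon$ Nash equilibrium. ■

## 6 Conclusion

With diversity understood as robust CS, and with duplicate actions excluded, the conflict between learning and pure optimization has an exact source. It arises when some lottery offers a player a guarantee that no single action can match. A twin can then use that lottery to make every action look mistaken. When no such lottery exists for either player, near best replies can be chosen continuously, and one pair of beliefs is learnable, diverse, and purely consistent in all such games at once.

Two questions remain. The beliefs constructed here share the forecasts $x$, and the paper does not show that players who form their beliefs independently would succeed. Nor does it characterize what is possible when patient players must also learn the consequences of actions that they do not take.

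## Appendix

**Proof of Lemma 2.** Part 1 holds because all weights are positive.

For part 2, fix $k$ and $h$, and abbreviate $x=x_i(h)$, $\tau=\tau^k(h)$, and $\sigma=\sigma_i(h)$. The ratio $q(a_i)=w^k(h)/w^k(h\cdot a)$ lies in $[0,2]$. Summing over the actions with $x(a_i)>0$,
$$\mathbb E_\tau q=\sum\frac{2x\tau}{x+\tau}=1-\frac12\sum\frac{(x-\tau)^2}{x+\tau}\le1-\|x-\tau\|^2,$$
where the last step is the Cauchy–Schwarz inequality. Hence
$$\mathbb E_\sigma q\le1-\|x-\tau\|^2+2\|\sigma-\tau\|\le\exp\big(2\|\sigma-\tau\|-\|x-\tau\|^2\big).$$
It follows that, under the given strategy profile,
$$M_N=\frac1{w^k(z^N)}\exp\sum_{n<N}\Big(\|x_i(z^n)-\tau^k(z^n)\|^2-2\|\sigma_i(z^n)-\tau^k(z^n)\|\Big)$$
is a nonnegative supermartingale. It is therefore almost surely bounded, simultaneously for all $k$. Since $w^k\le1$, there is a finite $C_k(z)$ such that, for all $N$,
$$\sum_{n<N}\|x_i(z^n)-\tau^k(z^n)\|^2\le C_k(z)+2\sum_{n<N}\|\sigma_i(z^n)-\tau^k(z^n)\|.$$
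If the distances on the right vanish on average, so do those on the left. The triangle inequality gives part 2.

For part 3, in each late period $p_n>0$, and $w^k$ is multiplied by
$$\frac{1+p_n}{2p_n}\ge1+\frac{1-p_n}2.$$
The weight is positive and never exceeds 1, so $\sum_n(1-p_n)<\infty$. ■

**Proof of Lemma 3.** For $c\in A_j$ and $r>0$, let
$$\varphi_{c,r}(a)=\min\{1,\ (2-d(a,c)/r)^+\}.$$
This function equals 1 when $d(a,c)\le r$, and it is positive only when $d(a,c)<2r$. Take a finite list of triples $(c_l,r_l,y_l)$ with $y_l\in A_i$, and write $t_l(\alpha)=\int\varphi_{c_l,r_l}\,d\alpha$. Let $G(\alpha)$ be the normalization of
$$\sum_l\big(t_l(\alpha)-\tfrac12\big)^+[y_l]+\big(\tfrac23-\max_lt_l(\alpha)\big)^+[y_1].\tag{8}$$
The total mass in (8) is at least $1/6$, so $G$ is continuous. Let $\mathcal G_i$ consist of the maps obtained with $c_l\in D_j$, rational $r_l$, and $y_l\in D_i$.

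Let $\Gamma$ be an instruction. For each $a\in A_j$, the open set $\Gamma(a)$ contains some $y\in D_i$. By openness of $\Gamma$, there are $c\in D_j$ and a rational $r$ such that $d(a,c)<r$ and $y\in\Gamma(a')$ whenever $d(a',c)<2r$. Finitely many of these balls of radius $r$ cover $A_j$. Form $G$ from the corresponding triples.

Suppose $\alpha(\{a\})\ge2/3$. Some $t_l(\alpha)$ is at least $2/3$, so the last term of (8) vanishes. If $t_l(\alpha)>1/2$, then $\varphi_{c_l,r_l}(a)>0$, and so $y_l\in\Gamma(a)$. Thus $G(\alpha)(\Gamma(a))=1$.

*Addendum for coarse instructions.* Given a coarse instruction $\Gamma$ for player $i$, use the triples $(c,\rho,y_c)$ for $c\in F_j$. Suppose that $a\in F_j$ and that a lottery $\alpha$ gives $\pi_j^{-1}(a)$ probability at least $2/3$. Since $\varphi_{a,\rho}=1$ on that set, the last term of (8) vanishes. If $\int\varphi_{c,\rho}\,d\alpha>1/2$, then $\varphi_{c,\rho}$ is positive somewhere on that set. Hence $d(a,c)<3\rho$ and $y_c\in\Gamma(a)$. Again $G(\alpha)(\Gamma(a))=1$. ■

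**Proof of Lemma 5.** For each player, choose a countable dense set of pairs $(u_i,\delta_i)$, using the uniform norm on continuous payoff functions. List it as $(u_i^l,\delta_i^l)_{l\ge1}$, with each pair appearing infinitely often. Put
$$\beta_i^1(h)=(1-2^{-|h|-1})\,b_i(h)+2^{-|h|-1}x_i(h).$$
Given $\beta^l$, use (1) to choose a pure $s_i^l$ whose loss against $\beta_j^l$, for the preferences $(u_i^l,\delta_i^l)$, is at most $1/l$ at every history. Set
$$\beta_i^{l+1}(h)=(1-2^{-|h|-l-1})\,\beta_i^l(h)+2^{-|h|-l-1}[s_i^l(h)].$$
These lotteries converge in total variation to a lottery $\beta_i(h)$, with
$$\|\beta_i(h)-\beta_i^l(h)\|\le2^{-|h|-l}.$$
In particular, $\|\beta_i(h)-b_i(h)\|\le2^{-|h|}$. The factors $1-2^{-|h|-l-1}$ have a positive product. So $\beta_i(h)$ gives positive probability to every $s_i^l(h)$ and to every action that has positive probability under $x_i(h)$. This proves part 1.

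Fix a pair in the dense set, and let $l\to\infty$ along its occurrences. By (2), the loss of $s_i^l$ against $\beta_j$ is everywhere at most
$$\frac1l+\frac{2^{1-l}R}{(1-\delta_i)^2},$$
which tends to zero. Finally, $V_i$ is continuous in $(u_i,\delta_i)$, uniformly over strategies, beliefs, and histories. Part 2 follows for arbitrary preferences by approximation. ■

## References

Fan, K. (1953): "Minimax Theorems," *Proceedings of the National Academy of Sciences*, 39, 42–47.

Foster, D. P., and S. Hart (2018): "Smooth Calibration, Leaky Forecasts, Finite Recall, and Nash Dynamics," *Games and Economic Behavior*, 109, 271–293.

Kakade, S. M., and D. P. Foster (2008): "Deterministic Calibration and Nash Equilibrium," *Journal of Computer and System Sciences*, 74, 115–130.

Kalai, E., and E. Lehrer (1993): "Rational Learning Leads to Nash Equilibrium," *Econometrica*, 61, 1019–1045.

Leike, J., J. Taylor, and B. Fallenstein (2016): "A Formal Solution to the Grain of Truth Problem," in *Uncertainty in Artificial Intelligence*. arXiv:1609.05058.

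Levin, L. A. (1976): "Uniform Tests of Randomness," *Soviet Mathematics Doklady*, 17, 337–340.

Nachbar, J. H. (1997): "Prediction, Optimization, and Learning in Repeated Games," *Econometrica*, 65, 275–309.

——— (2003): "Beliefs in Repeated Games," ISER Discussion Paper 597, Osaka University. Revised version in *Econometrica*, 73 (2005), 459–480. Numbered results cited here refer to the discussion paper.

Noguchi, Y. (2015): "Bayesian Learning, Smooth Approximate Optimal Behavior, and Convergence to ε-Nash Equilibrium," *Econometrica*, 83, 353–373.

Norman, T. W. L. (2022): "The Possibility of Bayesian Learning in Repeated Games," *Games and Economic Behavior*, 136, 142–152.

Orseau, L., T. Lattimore, and S. Legg (2017): "Soft-Bayes: Prod for Mixtures of Experts with Log-Loss," in *Algorithmic Learning Theory*.

Vovk, V., A. Takemura, and G. Shafer (2005): "Defensive Forecasting," in *Artificial Intelligence and Statistics*.

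Wyeth, C., M. Hutter, J. Leike, and J. Taylor (2025): "Limit-Computable Grains of Truth for Arbitrary Computable Extensive-Form (Un)Known Games," arXiv:2508.16245.
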